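# Nonparametric variable screening for multivariate additive models with hidden covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what beamforming does in a multivariate additive random-effects model when some active covariates are unmeasured and depend on the measured ones. The hidden covariates may be unlimited in number and may act nonlinearly. No factor model is assumed. We show that a diagonally loaded beamformer separates active covariates from proxies of hidden ones, and we find the exact signal threshold, which is of order $1/J$ for $J$ subjects. A corrected beamformer power estimates the variability of the effects with the optimal error $J^{-2/3}$. The effects themselves have minimax squared error of order $J^{-1/2}$. We obtain its constant, and attain it by null-beamforming without knowing the strength of confounding. The three results are sharp when the usual univariate smoothing error is negligible.

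*AMS 2020 subject classifications:* primary 62G08; secondary 62C20, 62D20.

*Keywords:* Beamforming; Hidden confounding; Minimax constant; Multivariate additive models; Variable screening.

## 1. Introduction

Suppose that $n$ measurements are taken on each of $J$ subjects, together with $p$ covariates $\mathbf x_k=(x_{1k},\dots,x_{nk})^\top\in[0,1]^n$, and that

$$y_{ij}=\sum_{k\in\nu_0}f_{kj}(x_{ik})+h_{ij},\qquad 1\le i\le n,\quad 1\le j\le J. \tag{1}$$

Here $\nu_0$ is an unknown set of $q$ active covariates and the $f_{kj}$ are random functions with mean zero. Ding, Zhang and Zhang [5] studied (1) when $h_{ij}$ is a fixed effect plus an error with conditional mean zero given the covariates. Extending Zhang and Oftadeh [20], they screened the covariates with beamformers. These are linear filters that pass the spline space of one covariate while minimizing the output variance.

In their application the subjects are drugs, the measurements come from cell lines and the covariates are gene expressions. Drug response also depends on features of a cell line that are absent from the design but correlated with gene expression. A gene with no effect can then have a non-zero regression function, and a method that consistently selects regression components will report it.

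A beamformer, however, is never told where the interference comes from. Does it also reject interference from covariates that were never measured? To answer this, we let $h_i=(h_{i1},\dots,h_{iJ})^\top$ collect the errors and the effects of all hidden covariates, and we allow it to depend on the measured covariates.

Hidden variables in multivariate regression have mostly been studied through factor models (Leek and Storey [13], Gagnon-Bartsch et al. [6], Wang et al. [19], Lee et al. [12], McKennan and Nicolae [15], Bing et al. [1], Lee and Ning [11]). There a low-dimensional loading space is estimated, and the effects are identified by negative controls, sparsity or near-orthogonality to that space. Closest to our setting, Bing et al. [1] estimate the part of the linear effects that is orthogonal to the loading space. Zheng et al. [21] show that factor confounding confines the bias to an ellipsoid, and use this for sensitivity analysis. Scheidegger et al. [17] treat additive models with one response and confounders that affect many covariates. In (1), even one hidden covariate acting through nonparametric functions can generate a loading space of dimension $J$, so that nothing is orthogonal to it.

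We replace the factor model by overlap conditions, which limit how closely the hidden and measured covariates determine each other. Up to the univariate smoothing error, the results are as follows.

1. Suppose that the maximal correlation of each inactive covariate with the true sources is at most $\rho$, and that the response variance is at most $v_0$. Exact selection is possible when the leading variance of each active component exceeds $\{\rho^2/(1-\rho^2)\}v_0/J$. It is impossible below this value.
2. The variability of the effects can be estimated with error of order $J^{-2/3}$, and no better.
3. The minimax squared error for the effects is asymptotically $\frac12(Rv\gamma/J)^{1/2}$. Here $\gamma$ is the variance of the effects, $v$ bounds the hidden variance and $R$ bounds the strength of confounding. This holds for every admissible law of the random effects. Projecting out the true loading space can give twice this error.

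The effects need not be sparse across subjects, and $p$ may grow exponentially in a power of $n$.

Several ingredients are classical: diagonal loading (Carlson [4]), the regression form of a constrained beamformer (Griffiths and Jim [7]), the multiplicative bias of its power (Capon and Goodman [3]) and the $C_L$ choice of a ridge parameter (Li [14]). A ridged inverse based on negative controls appears in [6]. Janzing and Schölkopf [9] used the generic orientation of effect vectors to detect confounding. Our third result resembles the problem of Pinsker [16], with the bias as the signal in an ellipsoid and the random effects as the white noise.

Section 2 defines the procedure, Section 3 proves the results and Section 4 discusses them. Four lemmas are given in the Appendix.

We write $|\cdot|$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$ for the Euclidean, Frobenius and spectral norms. For $n\times J$ matrices, put $\langle A,B\rangle=\mathrm{tr}(A^\top B)/(nJ)$ and $\|A\|^2=\langle A,A\rangle$. For symmetric matrices, $A\le B$ means that $B-A$ is non-negative definite, and $A^+$ is the Moore–Penrose inverse. Positive constants $c,C$ may change from line to line.

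## 2. Proposed methodology

Let $\Omega=I-\mathbf 1\mathbf 1^\top/n$ be the centering matrix, and put

$$Y=\Omega(y_{ij}),\quad F_k=\Omega(f_{kj}(x_{ik})),\quad F=\sum_{k\in\nu_0}F_k,\quad H=(h_{ij}),\quad \hat C=YY^\top/J.$$

Fix constants $r>1$ and $K\ge3$. We assume throughout:

**C1:** The functions $f_{kj}$ are mutually independent, identically distributed in $j$, and independent of the covariates and $H$. They satisfy $\mathbb Ef_{kj}(x)=0$. Their Hölder norms $L_{kj}$ of order $r$, which include the supremum norm, satisfy $\mathbb EL_{kj}^4\le K$.

We use splines of a fixed order, at least $r$, on $m$ equal subintervals of $[0,1]$. By de Boor [2], there is such a spline $g$ with

$$\sup_x|f_{kj}(x)-g(x)|\le CL_{kj}m^{-r}. \tag{2}$$

Let $\mathcal S_k(m)$ be the space of vectors $\Omega g(\mathbf x_k)$ as $g$ runs over these splines. Put

$$\kappa=\lceil n^{1/(2r+1)}\rceil,\qquad \tau_n=n^{-2r/(2r+1)}.$$

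Thus $\tau_n$ is the usual squared-error rate for additive regression without confounding (Stone [18]).

### 2.1. Indices for covariates

Let the columns of $\Psi_k$ form a basis of $\mathcal S_k(\kappa)$ with $\Psi_k^\top\Psi_k=nI$. For a loading $t>0$, minimize $\mathrm{tr}\{W^\top(\hat C+ntI)W\}$ subject to $W^\top\Psi_k=I$. The resulting power matrix is $\{\Psi_k^\top(\hat C+ntI)^{-1}\Psi_k\}^{-1}$. This is the construction of [5], with shrinkage but without thresholding of $\hat C$. We rank the covariates by

$$\Lambda_k=t^{-1}\lambda_{\max}\big[\{\Psi_k^\top(\hat C+ntI)^{-1}\Psi_k\}^{-1}\big]-1,\qquad t=\tau_n\log n.$$

The ridge regression identity gives

$$\frac1{1+\Lambda_k}=\min_{0\ne u\in\mathcal S_k(\kappa)}\ \min_{\beta\in\mathbb R^J}\frac{|u-Y\beta|^2+nJt|\beta|^2}{|u|^2}. \tag{3}$$

The index therefore measures how well some function of $\mathbf x_k$ can be reconstructed from the responses. With many subjects, a function of an active covariate can be reconstructed almost perfectly. A proxy can be reconstructed only as well as the true sources predict it.

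### 2.2. Null-beamforming for the effects

Given the selected set $\nu$, let $P$ be the orthogonal projection onto $\sum_{k\in\nu}\mathcal S_k(\kappa)$. Let $Q$ project onto the orthogonal complement of $\mathrm{span}(\mathbf 1)+\sum_{k\in\nu}\mathcal S_k(\kappa^3)$. The spline spaces are nested, so $PQ=0$. Write $P=\Psi\Psi^\top/n$ with $\Psi^\top\Psi=nI$.

We minimize the same trace subject to $W^\top\Psi=I$ and $(I-P-Q)W=0$. The second constraint nulls the fine-scale splines of the selected covariates. It prevents the filter from using the spline approximation error to cancel the signal.

The feasible filters are $W=\Psi/n+QW_1$, and minimizing over $W_1$ is a ridge regression. The estimated effects are

$$\hat F_t=\Psi\hat W^\top Y=PY\hat T_t,\qquad \hat T_t=t\{Y^\top QY/(nJ)+tI\}^{-1}.$$

The minimum power is $\langle PY,PY\hat T_t\rangle+t\,\mathrm{tr}P$.

### 2.3. Corrected power and choice of loading

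Define the corrected power

$$\hat\gamma=\frac{\langle PY,PY\hat T_{t_0}\rangle}{\mathrm{tr}(\hat T_{t_0})/J},\qquad t_0=J^{-2/3}+\tau_n.$$

Let $\mathcal T$ consist of the points $(\tau_n+1/J)(1+1/\log J)^l$ for integers $0\le l\le(\log J)^2$. Choose $\hat t\in\mathcal T$ to minimize

$$\mathrm{Cr}(t)=\|\hat F_t\|^2+2\hat\gamma\,\mathrm{tr}(I-\hat T_t)/J,$$

and set $\hat F=\hat F_{\hat t}$. Neither $\hat\gamma$ nor $\hat F$ uses any parameter of the hidden covariates.

## 3. Asymptotic analysis

Let $n,J\to\infty$ along an arbitrary sequence of models. The constants in the conditions are held fixed.

### 3.1. Screening

**C2:** The vectors $(x_{i1},\dots,x_{ip},h_i)$ are i.i.d., and each $x_{1k}$ has a density with values in $[1/K,K]$. For some $\rho\in(0,1)$, every $k\notin\nu_0$ and every square-integrable $g$,

$$\mathrm{var}\,\mathbb E\{g(x_{1k})\mid (x_{1l})_{l\in\nu_0},h_1\}\le\rho^2\,\mathrm{var}\,g(x_{1k}).$$

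The inequality holds, for example, if the conditional density of $x_{1k}$ is at least $1-\rho^2$ times its marginal density. It does not restrict the dependence between the active covariates and the hidden ones.

For fixed functions $f,g$, let $(f,g)_k=\mathrm{cov}\{f(x_{1k}),g(x_{1k})\}$. The leading variance of an active component is

$$\lambda_k=\max_{(\phi,\phi)_k=1}\mathbb E(f_{k1},\phi)_k^2.$$

Let $\phi_k$ be a maximizer.

**C3:** $\mathbb E(f_{k1},\phi_k)_k^4\le K\lambda_k^2$ for $k\in\nu_0$. Also $\mathbb E\|Y\|^2=O(1)$ and $\|Y\|^2\le v_0+o_p(1)$ for some $v_0>0$.

Put $\theta=\rho^2/(1-\rho^2)$.

**Theorem 1.** *Assume C1–C3, $q=o(J)$ and $\tau_n\log p\to0$. Suppose that, for a fixed $\varepsilon>0$,*

$$\min_{k\in\nu_0}\lambda_k\ge(1+\varepsilon)\,\theta\,(v_0/J+\tau_n\log n).$$

*Then*

$$\max_{k\notin\nu_0}\Lambda_k\le\theta+o_p(1),\qquad \min_{k\in\nu_0}\Lambda_k\ge(1+\varepsilon)\theta-o_p(1).$$

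*In particular, $\{k:\Lambda_k>(1+\varepsilon/2)\theta\}=\nu_0$ with probability tending to one.*

Thus a single marginal ranking places every active covariate above every proxy. The ranking itself does not use $\rho$.

**Proof.** *Step 1: empirical norms.* Let $\mathcal G_k$ be the set of splines on $\kappa$ intervals with $\mathbb Eg(x_{1k})=0$ and $\mathbb Eg(x_{1k})^2=1$. These are piecewise polynomials and the density is bounded below, so $\sup g^2\le C\kappa$. For fixed $\delta>0$, Bernstein's inequality gives

$$\Pr\{|\Omega g(\mathbf x_k)|^2/n<1-\delta\}\le Ce^{-cn/\kappa}.$$

For any contraction $B$, the map $g\mapsto|Bg(\mathbf x_k)|/\sqrt n$ is $C\sqrt\kappa$-Lipschitz on $\mathcal G_k$. This sphere has a $\kappa^{-1}$-net of log-cardinality $O(\kappa\log\kappa)$. Since $\kappa\log\kappa+\log p=o(n/\kappa)$, a union bound yields

$$\min_{k\le p}\inf_{g\in\mathcal G_k}|\Omega g(\mathbf x_k)|^2/n\ge1-o_p(1). \tag{4}$$

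*Step 2: inactive covariates.* Let $A=\hat C(\hat C+ntI)^{-1}$. Then $0\le A\le I$, $A\mathbf 1=0$, $\mathrm{tr}A\le\|Y\|^2/t$ and

$$\frac{\Lambda_k}{1+\Lambda_k}=\sup_{g\in\mathcal G_k}\frac{|A^{1/2}g(\mathbf x_k)|^2}{|\Omega g(\mathbf x_k)|^2}.$$

For $k\notin\nu_0$, write $g(\mathbf x_k)=a+b$, where $a_i=\mathbb E\{g(x_{ik})\mid(x_{il})_{l\in\nu_0},h_i\}$. By C2 and Bernstein's inequality, $|a|^2/n\le\rho^2+\delta$ outside an event of probability $e^{-cn/\kappa}$.

Condition on the active covariates, $H$ and the random functions. Then $A$ is fixed, and the $b_i$ are independent, centered and bounded by $C\sqrt\kappa$. The inequality of Hsu et al. [8] implies that a centered sub-Gaussian vector with variance proxy $\sigma^2$ satisfies

$$\Pr\{b^\top Ab>\sigma^2(2\,\mathrm{tr}A+3s)\}\le e^{-s}\quad\text{when }0\le A\le I.$$

Here $\sigma^2\le C\kappa$ and $\kappa/(nt)\to0$. On the event $\|Y\|^2\le2v_0$, we therefore have $b^\top Ab\le\delta n$ with conditional probability at least $1-e^{-cn/\kappa}$.

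Now $|A^{1/2}g(\mathbf x_k)|\le|a|+|A^{1/2}b|$. The net argument and (4) give $\max_{k\notin\nu_0}\Lambda_k/(1+\Lambda_k)\le\rho^2+o_p(1)$, which is the first claim.

*Step 3: active covariates.* Fix $k\in\nu_0$ and put

$$w=v_0/J+t,\qquad G=Y-F_k,\qquad \xi_j=(f_{kj},\phi_k)_k/\sqrt{\lambda_k}.$$

The $\xi_j$ are i.i.d. and standardized, with bounded fourth moments. They are independent of $G$ and the covariates.

By Lemma 1, $\mathbb E\langle G,F_k\rangle^2\le C\mathbb E\|G\|^2/J\le C\mathbb E\|Y\|^2/J$. Also $\|G\|^2\le\|Y\|^2-2\langle G,F_k\rangle$. As $q=o(J)$, it follows that $\|G\|^2\le v_0+o_p(1)$ uniformly in $k$.

Let $d=\lceil\sqrt{qJ}\rceil$, and let $P'$ project onto $\mathcal S_k(\lceil\sqrt J\rceil)$. Let $\Pi$ project onto the span of the rows of $P'G$ and the first $d$ right singular vectors of $G$. Its rank is $o(J)$. Set $\beta=(I-\Pi)\xi/J$, so that $P'G\beta=0$.

We have $|G\beta|^2/n=\xi^\top B\xi/J$, where $B=(I-\Pi)G^\top G(I-\Pi)/(nJ)$ satisfies $\mathrm{tr}B\le\|G\|^2$ and $\|B\|_F^2\le\|G\|^4/d$. Apply Lemma 1 with $n=1$ and Chebyshev's inequality. Since $q/d\to0$, we obtain, uniformly in $k$,

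$$J|\beta|^2=1+o_p(1),\qquad \frac{|G\beta|^2}{n}\le\frac{v_0+o_p(1)}J,\qquad \frac1J\sum_jL_{kj}^2=O_p(1).$$

The function $\bar f=\sum_j\beta_jf_{kj}$ satisfies $(\bar f,\phi_k)_k=\sqrt{\lambda_k}J|\beta|^2$. By (2) and the Cauchy–Schwarz inequality, it lies within $O_p(m^{-r})$ in supremum norm of a spline on $m$ intervals. This distance is $o_p(\sqrt w)$ both for $m=\kappa$ and for $m=\lceil\sqrt J\rceil$.

Let $g$ be the approximating spline for $m=\kappa$, and put $u=\Omega g(\mathbf x_k)$ and $s^2=|u|^2/n$. As $\lambda_k\ge cw$, (4) gives $s^2\ge(1-o_p(1))\lambda_k$. The two approximations together give $|(I-P')u|^2/n=o_p(w)$.

Write $Y\beta=u+e$, where $e=G\beta+\Omega(\bar f-g)(\mathbf x_k)$. The bounds above and $P'G\beta=0$ show that

$$|e|^2/n+Jt|\beta|^2\le(1+o_p(1))w,\qquad u^\top e/n=o_p(s\sqrt w).$$

Insert $u$ and $\alpha\beta$ in (3), with $\alpha=s^2/(s^2+w)$. Uniformly in $k$,

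$$\frac1{1+\Lambda_k}\le(1+o_p(1))\frac{(1-\alpha)^2s^2+\alpha^2w}{s^2}\le\frac{1+o_p(1)}{1+\lambda_k/w}.$$

This proves the second claim. □

### 3.2. Estimation of the power and the effects

We now take $\nu=\nu_0$, keep $q$ fixed and condition on the active covariates. Their design is arbitrary. Let $\gamma=\mathbb E\|F\|^2$, and assume that it is bounded away from zero. Put

$$e_i=h_i-\mathbb Eh_i,\quad m_i=\mathbb Eh_i-\frac1n\sum_l\mathbb Eh_l,\quad \Gamma_i=\mathrm{cov}(h_i),\quad \Gamma=\frac1n\sum_i\Gamma_i.$$

Let $E$ and $M$ have rows $e_i^\top$ and $m_i^\top$. The matrix $M$ is the confounding bias.

**C4:** The $h_i$ are independent and each $m_i$ lies in the range of $\Gamma$. For constants $R,v>0$,

$$\frac1n\sum_im_i^\top\Gamma^+m_i\le R,\qquad \frac{\mathrm{tr}\,\Gamma}J+\|M\|^2\le v.$$

Moreover, $\Gamma_i\le K\Gamma$ and $\mathbb E(|e_i|^2e_ie_i^\top)\le KvJ\,\Gamma$ for all $i$.

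The first quantity is a Lawley–Hotelling trace. It extends the sensitivity parameter of [21]. The next proposition shows that C4 requires no structure in the hidden effects.

**Proposition 1.** *Let $h_{ij}=g_j(u_i)+\varepsilon_{ij}$, where the $g_j$ are arbitrary measurable functions with $|g_j|\le b$. Given the design, let the $u_i$ be independent elements of any measurable space, with laws satisfying $\mu_i\le c_0\mu_l$ for all $i,l$ and some $c_0>1$. Let the error rows be i.i.d. $N(0,\Sigma)$, independent of the $u_i$, with $\mathrm{tr}\,\Sigma\le b^2J$. Then C4 holds with $R=c_0-1$, $v=2b^2$ and $K=14c_0$.*

**Proof.** Domination gives $\Gamma_i\le c_0\Gamma_l$ and $\chi^2(\mu_i,\mu_l)\le c_0-1$. By the Cauchy–Schwarz inequality,

$$\{a^\top(\mathbb Eh_i-\mathbb Eh_l)\}^2\le(c_0-1)a^\top\Gamma_la\quad\text{for all }a.$$

Averaging over $l$ gives $\Gamma_i\le c_0\Gamma$ and $m_im_i^\top\le(c_0-1)\Gamma$. The latter implies the range condition and the bound $R$. The bound $v$ follows from $\mathbb E|h_i|^2\le2b^2J$.

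Finally, split $e_i$ into its bounded and Gaussian parts. The Gaussian part satisfies $\mathbb E(|\varepsilon_i|^2\varepsilon_i\varepsilon_i^\top)\le3\,\mathrm{tr}(\Sigma)\Sigma$. Hence $\mathbb E\{|e_i|^2(a^\top e_i)^2\}\le4(4+3)b^2J\,a^\top\Gamma_ia$. □

For the next two proofs, put

$$Z=PF,\quad U=QH/\sqrt{nJ},\quad T_t=t(U^\top U+tI)^{-1},\quad S_t=I-T_t.$$

Unlike $\hat T_t$, the matrix $T_t$ is independent of $F$. By (2), $\mathbb E\|F-Z\|^2=O(\tau_n)$ and $\mathbb E\|QF\|^2=O(\tau_n^3)$. Lemma 2 then gives

$$\sup_{t\ge\tau_n}\|\hat T_t-T_t\|_{\rm op}=O_p(\tau_n). \tag{5}$$

The key fact is Lemma 3, which expresses the bias $PH$ through the residuals $QH$:

$$PH=VQH+D,\quad \|V\|_F^2\le R+o_p(1),\quad \|D\|^2=O_p(\tau_n),\quad \|U\|_F^2\le v+o_p(1). \tag{6}$$

In particular, $\|PY\|=O_p(1)$. The singular value decomposition of $U$ gives

$$\|UT_t^{1/2}\|_{\rm op}^2\le t,\quad \|UT_t\|_{\rm op}^2\le\frac t4,\quad \mathrm{tr}S_t\le\frac{\|U\|_F^2}t,\quad \mathrm{tr}S_t^2\le\frac{\|U\|_F^2}{4t}. \tag{7}$$

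**Theorem 2.** *Under C1 and C4,*

$$\hat\gamma-\|F\|^2=O_p(J^{-2/3}+\tau_n).$$

If $\sqrt J\tau_n\to0$, then $\sqrt J(\hat\gamma-\gamma)=\sqrt J(\|F\|^2-\gamma)+o_p(1)$. To first order, $\gamma$ is then estimated as if the random effects had been observed.

**Proof.** Write $T=T_{t_0}$ and $\bar T=\mathrm{tr}T/J$. By (7), $\bar T=1-O_p(J^{-1/3})$. By (5), replacing $\hat T_{t_0}$ with $T$ changes $\hat\gamma$ by $O_p(\tau_n)$. Now

$$\langle PY,PYT\rangle-\bar T\|Z\|^2=\langle Z,Z(T-\bar TI)\rangle+2\langle Z,PHT\rangle+\|PHT^{1/2}\|^2.$$

The last term is $O_p(t_0)$ by (6) and (7). Given $H$, the other two terms are centered. By Lemma 1, the middle term is $O_p(\sqrt{t_0/J})=O_p(t_0)$. Since $\|T-\bar TI\|_F^2\le\mathrm{tr}S_{t_0}^2$, the first term is $O_p(J^{-1}t_0^{-1/2})=O_p(J^{-2/3})$. Finally, $\|F\|^2-\|Z\|^2=\|F-Z\|^2=O_p(\tau_n)$. □

Define

$$\mathcal M_J=\frac12\sqrt{\frac{Rv\gamma}J}.$$

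**Theorem 3.** *Under C1 and C4,*

$$\|\hat F-F\|\le\min_{t\in\mathcal T}\|\hat F_t-F\|+O_p\Big(\sqrt{\tau_n}+\frac{\log J}{\sqrt J}\Big)$$

*and*

$$\|\hat F-F\|\le(1+o_p(1))\sqrt{\mathcal M_J}+O_p(\sqrt{\tau_n}).$$

*In particular, $\|\hat F-F\|^2\le(1+o_p(1))\mathcal M_J$ when $\sqrt J\tau_n\to0$.*

The last condition allows $J$ to be much larger than $n$.

**Proof.** Let $\gamma_P=\mathbb E\|Z\|^2=\gamma-O(\tau_n)$, and define

$$\ell_t=\|PYT_t-Z\|^2=\|PHT_t-ZS_t\|^2,$$

$$\bar\ell_t=\mathbb E(\ell_t\mid H)=\|PHT_t\|^2+\gamma_P\,\mathrm{tr}S_t^2/J,$$

$$\eta_t=\langle Z,PHT_t\rangle-\langle Z,ZS_t\rangle+\gamma_P\,\mathrm{tr}S_t/J.$$

Given $H$, both $\ell_t-\bar\ell_t$ and $\eta_t$ are centered. By Lemma 1 and $\mathrm{tr}S_t^4\le\mathrm{tr}S_t^2$, their variances are at most $C\bar\ell_t/J$. Chebyshev's inequality over the $O(\log^2J)$ grid points gives, uniformly on $\mathcal T$,

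$$|\ell_t-\bar\ell_t|+|\eta_t|\le O_p(\log J/\sqrt J)\,\bar\ell_t^{1/2}. \tag{8}$$

Expanding $\|PYT_t\|^2$ and using (5), we have uniformly

$$\mathrm{Cr}(t)=\|Z\|^2+\ell_t+2\eta_t+2(\hat\gamma-\gamma_P)\mathrm{tr}S_t/J+O_p(\tau_n).$$

Theorem 2 gives $\hat\gamma-\gamma_P=O_p(J^{-1/2}+\tau_n)$. Also $\mathrm{tr}S_t/J\le(\mathrm{tr}S_t^2/J)^{1/2}\le C\bar\ell_t^{1/2}$. Together with (5) and (8), these bounds show that there is $a=O_p(\sqrt{\tau_n}+\log J/\sqrt J)$ such that, for all $t\in\mathcal T$,

$$|\mathrm{Cr}(t)-\|Z\|^2-\bar\ell_t|\le a\bar\ell_t^{1/2}+a^2,\qquad \big|\|\hat F_t-F\|-\bar\ell_t^{1/2}\big|\le a.$$

Since $\mathrm{Cr}(\hat t)\le\mathrm{Cr}(t)$, completing the square gives $\bar\ell_{\hat t}^{1/2}\le\bar\ell_t^{1/2}+3a$. This proves the first claim.

By (6), (7) and the triangle inequality,

$$\bar\ell_t^{1/2}\le(1+o_p(1))\Big(\frac{Rt}4+\frac{\gamma v}{4tJ}\Big)^{1/2}+O_p(\sqrt{\tau_n}).$$

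The expression in parentheses equals $\mathcal M_J$ at $t_*=\{\gamma v/(RJ)\}^{1/2}$. For large $J$, the grid contains a point $t$ with

$$t_*\le t\le(1+1/\log J)t_*+\tau_n+1/J.$$

Using this point and $\log J/\sqrt J=o(\sqrt{\mathcal M_J})$ proves the second claim. □

### 3.3. Lower bounds

The terms involving $J$ in Theorems 1–3 cannot be improved, however large $n$ is. Let $\mathcal H$ be the class of laws of $H$ satisfying C4. The infima below run over all estimators, including those that know the law of the random effects.

**Theorem 4.** *Fix $\varepsilon\in(0,1)$.*

*(i) For every selection rule there is a sequence of models satisfying C1–C3, with $\lambda_k\ge(1-\varepsilon)\theta v_0/J$ for all $k\in\nu_0$, along which the rule errs with probability at least $1/2$.*

*(ii) Let $\nu_0=\{1\}$ and $f_{1j}=z_j\phi$, where the $z_j$ are standard normal and $\phi$ is smooth with $|\Omega\phi(\mathbf x_1)|^2=n$. For some $c>0$,*

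$$\liminf\ \inf_{\tilde\gamma}\sup_{\mathcal H}\Pr\{|\tilde\gamma-\|F\|^2|\ge cJ^{-2/3}\}\ge0.3.$$

*(iii) For every design and every law of the random effects satisfying C1, with $q$ fixed and $\gamma$ bounded away from zero,*

$$\inf_{\tilde F}\sup_{\mathcal H}\Pr\{\|\tilde F-F\|^2\ge(1-\varepsilon)\mathcal M_J\}\to1.$$

**Proof.** (i) Take independent uniform covariates and put $\alpha=(1-\varepsilon/2)\theta$. Let $z(\cdot)$ be the quantile function of the standard normal law truncated to $[-b,b]$. It is smooth on $[0,1]$. Choose $b$ so large that Lemma 4 applies and $\alpha\,\mathrm{var}\,z(x_{11})\ge(1-\varepsilon)\theta$. Consider

$$y_{ij}=(\alpha v_0/J)^{1/2}s_jz(x_{i1})+\varepsilon_{ij},\qquad s_j\in\{-1,1\},$$

with independent $N(0,v_0)$ errors.

In model $A$, the signs are independent and uniform, the first term is $f_{1j}$ and $\nu_0=\{1\}$. In model $B_s$, the sign vector $s$ is fixed, the whole right side is $h_{ij}$ and $\nu_0$ is empty.

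In $B_s$, the conditional law of $x_{i1}$ given $h_i$ depends only on $s^\top h_i/\sqrt{v_0J}$. This equals $\sqrt\alpha z(x_{i1})$ plus a standard normal error, so Lemma 4 gives C2. The other conditions are immediate in both models for large $J$.

The law of the data under $A$ is the average of its laws under the $B_s$. The error probability under $A$ and the average error probability under the $B_s$ therefore sum to at least one.

(ii) Let $d=\lfloor(RvJ/4)^{2/3}\rfloor$, and let $\Pi$ project onto the first $d$ coordinates. Give $E$ i.i.d. Gaussian rows with covariance $\Gamma=vJ\Pi/(2d)$. Set $H=\Omega\phi(\mathbf x_1)\omega^\top+E$.

Under the first hypothesis, $\omega=0$. Under the second, $\omega$ is drawn independently from $N(0,d^{-1/2}\Pi)$. In that case

$$n^{-1}\sum_im_i^\top\Gamma^+m_i=2d|\omega|^2/(vJ)=R/2+o_p(1),\qquad \|M\|^2=o_p(1).$$

So C4 holds with prior probability tending to one.

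The data are a function of $E$ and $s=z+\omega$. The Kullback–Leibler divergence between the two laws of $s$ is

$$\tfrac d2\{d^{-1/2}-\log(1+d^{-1/2})\}\le\tfrac14.$$

Their total variation distance is therefore less than $0.36$.

The quantity $|s|^2/J-\|F\|^2$ is zero under the first hypothesis and $(1+o_p(1))\sqrt d/J$ under the second. Consider the test that rejects when $|s|^2/J-\tilde\gamma>\sqrt d/(2J)$. Outside an event of vanishing probability, it is correct whenever $|\tilde\gamma-\|F\|^2|<\sqrt d/(3J)$. Its two error probabilities sum to at least $0.64$, which proves (ii).

(iii) Fix a small $\delta>0$. Let $d=\lfloor(1-\delta)(RvJ/\gamma)^{1/2}\rfloor$, and let $\Pi$ project onto the first $d$ coordinates. Give $E$ i.i.d. Gaussian rows with covariance $\Gamma=(1-\delta)vJ\Pi/d$. Draw an independent copy $F'$ of $F$ and set $H=F'\Pi+E$.

By the law of large numbers,

$$n^{-1}\sum_im_i^\top\Gamma^+m_i=\frac{d^2\gamma(1+o_p(1))}{(1-\delta)vJ}=(1-\delta)R+o_p(1),\qquad \|M\|^2=o_p(1).$$

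So C4 again holds with prior probability tending to one.

Reveal $E$, the last $J-d$ columns of $F$, and for each $j\le d$ the unordered pair of $j$th columns of $F$ and $F'$. This information determines the data. Given it, the $j$th column of $F$ is $c_j+s_jD_j$, where $c_j$ and $D_j$ are the known half-sum and half-difference and the $s_j$ are independent uniform signs. By C1,

$$B:=\sum_{j\le d}|D_j|^2=(1+o_p(1))\,nd\gamma/2,\qquad \max_{j\le d}|D_j|^2=O_p(n\sqrt d).$$

Write the $j$th column of $\tilde F$ as $c_j+a_j$, and let $A=\sum_{j\le d}|a_j|^2$. Then

$$nJ\|\tilde F-F\|^2\ge A+B-2\sum_{j\le d}s_ja_j^\top D_j.$$

By Chebyshev's inequality, the right side is below $(1-\delta)B$ with conditional probability at most

$$\frac{4A\max_j|D_j|^2}{(A+\delta B)^2}\le\frac{\max_j|D_j|^2}{\delta B}=o_p(1).$$

This bound does not depend on the estimator. Finally, $B/(nJ)=(1-\delta+o_p(1))\mathcal M_J$, and it suffices to take $(1-\delta)^2>1-\varepsilon$. □

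The model in (iii) also shows why soft filtering improves on removing factors. Let $\Pi'$ be any orthogonal projection that depends only on $E$, such as the true projection $\Pi$. Under the prior,

$$\mathbb E\|PY(I-\Pi')-F\|^2\ge\gamma-\gamma_P+\frac{\gamma_P}J\big[\mathrm{tr}\,\Pi'+\mathrm{tr}\{\Pi(I-\Pi')\}\big]\ge\frac{\gamma d}J.$$

The right side is $2(1-\delta+o(1))\mathcal M_J$.

## 4. Discussion and conclusion

Beamforming remains valid when covariates are missing from a multivariate additive random-effects model. Under overlap, hidden confounding costs $J^{-1}$ in the screening threshold, $J^{-2/3}$ in the error for the variability and $J^{-1/2}$ in the squared error for the effects. The first and third costs have been determined with their constants. None of them depends on the number of hidden covariates.

The identifying assumption is C1: the effects vary independently across subjects and independently of the hidden effects. This is stronger than the mixing condition across subjects in [5], and some assumption of this kind is needed. If $H$ could depend on the $f_{kj}$, an effect could be cancelled or imitated exactly. The cut-off in Theorem 1 requires a bound on $\rho$. The proof of Theorem 4(i) shows that such a bound cannot be learned from the data.

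Our results concern the loaded filters of Section 2. They do not cover the thresholded covariance estimator or the stopping rule of [5], and we have not studied finite-sample performance numerically. The exact constants remain open when the smoothing error $\tau_n$ is comparable to the cost of confounding.

## Appendix A

**Lemma 1.** *Let $Z$ be an $n\times J$ matrix with i.i.d. centered columns $z_j$ satisfying $\mathbb E|z_j|^4\le Cn^2$. For a fixed $n\times J$ matrix $G$ and a fixed symmetric $J\times J$ matrix $A$,*

$$\mathbb E\langle Z,G\rangle^2\le\frac{C\|G\|^2}J,\quad \mathbb E\langle Z,ZA\rangle=\mathbb E\|Z\|^2\,\frac{\mathrm{tr}A}J,\quad \mathrm{var}\langle Z,ZA\rangle\le\frac{C\|A\|_F^2}{J^2}.$$

**Proof.** The first claim follows from independence and $\mathbb E(z_j^\top g_j)^2\le Cn|g_j|^2$, where $g_j$ is the $j$th column of $G$. For the others, write $\langle Z,ZA\rangle=(nJ)^{-1}\sum_{j,l}A_{jl}z_j^\top z_l$. The products $z_j^\top z_l$ have second moments at most $Cn^2$. They are centered for $j\ne l$ and uncorrelated for distinct unordered pairs. □

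**Lemma 2.** *For matrices $U_0,U_1$ of equal size and $t>0$,*

$$\|t(U_1^\top U_1+tI)^{-1}-t(U_0^\top U_0+tI)^{-1}\|_{\rm op}\le\|U_1-U_0\|_{\rm op}/\sqrt t.$$

**Proof.** Put $\Delta=U_1-U_0$ and $N_l=(U_l^\top U_l+tI)^{-1}$. The difference equals $-tN_1(U_1^\top\Delta+\Delta^\top U_0)N_0$. Now use $\|U_lN_l\|_{\rm op}\le1/(2\sqrt t)$ and $\|N_l\|_{\rm op}\le1/t$. □

**Lemma 3.** *Under C4, with $q$ fixed, there are matrices $V$ and $D$ for which (6) holds.*

**Proof.** By C4, $\mathbb E|e_i|^4\le CJ^2$, so $\|E\|^2$ has variance $O(1/n)$. The same is true of $\langle M,E\rangle$. Hence $\|U\|_F^2\le\|M+E\|^2\le v+o_p(1)$.

Let $\Gamma_Q=n^{-1}\sum_iQ_{ii}\Gamma_i$. Since $n-\mathrm{tr}\,Q=O(\kappa^3)=o(n)$ and $\Gamma_i\le K\Gamma$, we have $(1-o(1))\Gamma\le\Gamma_Q\le\Gamma$. We can therefore write

$$PM=\sqrt n\,A\Gamma_Q^{1/2},\qquad \|A\|_F^2\le R+o(1).$$

Define

$$N=(\Gamma_Q+J\tau_nI)^{-1},\qquad \zeta_i=A\Gamma_Q^{1/2}Ne_i,\qquad V=n^{-1/2}(\zeta_1,\dots,\zeta_n).$$

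*The norm of $V$.* We have $|\zeta_i|^2=e_i^\top Be_i$ with $B=N\Gamma_Q^{1/2}A^\top A\Gamma_Q^{1/2}N$. This matrix satisfies

$$\mathrm{tr}(B\Gamma)\le R+o(1),\qquad \|B\|_{\rm op}\le\|A\|_F^2/(4J\tau_n).$$

By C4, $\mathbb E|\zeta_i|^2\le C$ and $\mathbb E|\zeta_i|^2|e_i|^2\le CJ$. It follows that $\mathbb E|\zeta_i|^4\le C/\tau_n$. Thus $\|V\|_F^2=n^{-1}\sum_i|\zeta_i|^2$ has mean $\mathrm{tr}(B\Gamma)$ and variance at most $C/(n\tau_n)\to0$.

*The remainder.* Put $D=PH-VQH$. Then

$$D=(PM-\mathbb EVQE)-(VQE-\mathbb EVQE)-VQM+PE.$$

We bound the four terms in turn. Since $VQE=n^{-1/2}\sum_{i,l}Q_{il}\zeta_ie_l^\top$, its mean is $PMN\Gamma_Q$. Hence

$$\|PM-\mathbb EVQE\|^2=\|J\tau_nPMN\|^2\le\|A\|_F^2\,\tau_n/4.$$

After centering, the terms of the double sum for distinct unordered pairs $\{i,l\}$ are orthogonal. Each $\zeta_ie_l^\top$ has mean squared Frobenius norm at most $CJ$, and $\sum_{i,l}Q_{il}^2\le n$. So $\mathbb E\|VQE-\mathbb EVQE\|^2\le C/n$.

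Independence of the $\zeta_i$ gives $\mathbb E\|VQM\|^2\le C\|QM\|^2/n\le C/n$. Finally,

$$\mathbb E\|PE\|^2=(nJ)^{-1}\sum_iP_{ii}\,\mathrm{tr}\,\Gamma_i\le C\kappa/n.$$

All four bounds are $O(\tau_n)$. □

**Lemma 4.** *Let $\alpha>0$ and $\alpha/(1+\alpha)<\rho^2$. Let $Z$ be standard normal conditioned on $|Z|\le b$, and let $N$ be an independent standard normal variable. If $b$ is large enough, then every square-integrable $g$ satisfies*

$$\mathrm{var}\,\mathbb E\{g(Z)\mid\sqrt\alpha Z+N\}\le\rho^2\,\mathrm{var}\,g(Z).$$

**Proof.** Work under the untruncated law. The variable $W=(\sqrt\alpha Z+N)/\sqrt{1+\alpha}$ has correlation $\rho_0=\{\alpha/(1+\alpha)\}^{1/2}$ with $Z$. Put $\pi(W)=\Pr(|Z|\le b\mid W)$. For a centered $g=g(Z)$ that vanishes outside $[-b,b]$, we must show that

$$\mathbb E\big[\{\mathbb E(g\mid W)\}^2/\pi(W)\big]\le\rho^2\,\mathbb Eg^2.$$

Fix $\delta\in(0,1)$ with $\rho_0^2/(1-\delta)<\rho^2$, and let $\mathcal D=\{\pi(W)<1-\delta\}$. The maximal correlation of a bivariate normal pair is the absolute value of its correlation (Lancaster [10]). The complement of $\mathcal D$ therefore contributes at most $\rho_0^2\,\mathbb Eg^2/(1-\delta)$.

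Since $\{\mathbb E(g\mid W)\}^2\le\pi(W)\mathbb E(g^2\mid W)$, the event $\mathcal D$ contributes at most $\mathbb E\{g^2\Pr(\mathcal D\mid Z)\}$. On $\mathcal D$ we have $|W|\ge(b-C_\delta)/\rho_0$. Given $Z\in[-b,b]$, the variable $W$ is normal with variance at most one and mean at most $\rho_0b$ in absolute value. Hence $\Pr(\mathcal D\mid Z)\to0$ uniformly on $[-b,b]$ as $b\to\infty$. □
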